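# Sharp Jacobian Conditions for the Paramonotonicity of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

Iusem proved that a continuously differentiable monotone operator is paramonotone if its Jacobian matrix has the same rank as its symmetric part at every point. We extend this theorem to maximal monotone point-to-set operators in $\mathbb R^n$, $n\ge2$, whose domain has nonempty interior. The rank condition says that a quantity $\kappa$, which compares the skew part of the Jacobian with the symmetric part, is finite. We prove that the operator is paramonotone if $\kappa^{n-1}$, which is defined almost everywhere, is integrable on bounded subsets of the domain. For locally $\alpha$-Hölder monotone operators on an open convex set, local integrability of $\kappa^{(n-1)/(1+\alpha)}$ suffices. The pointwise and integral conditions can be mixed, and all of them may fail on a set containing no segment. The exponents and the class of exceptional sets are optimal. For real analytic monotone operators on the whole space, the rank condition is needed at one point only.

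Keywords: paramonotone operators, maximal monotone operators, Jacobian matrix, saddle functions

2020 Mathematics Subject Classification: 47H05, 26B25, 49J40

## 1. Introduction

A monotone operator $T\colon\mathbb R^n\to\mathcal P(\mathbb R^n)$ is *paramonotone* if the relations $u\in T(a)$, $v\in T(b)$ and $\langle u-v,a-b\rangle=0$ imply $u\in T(b)$ and $v\in T(a)$. The property goes back to Bruck [5] and was named by Censor, Iusem and Zenios [6]. It allows one to recognize a solution of a variational inequality by comparing it with a single known solution, and it is therefore a standard hypothesis in convergence theorems.

Let $\tilde M$ and $\hat M$ denote the symmetric and skew parts of a matrix $M$. The main result of Iusem [8, Proposition 4.2] concerns a monotone operator of class $\mathcal C^1$ on a convex set with nonempty interior. It states that the operator is paramonotone if its Jacobian matrix satisfies
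$$\operatorname{rank}J_T(x)\le\operatorname{rank}\tilde J_T(x)\tag{1.1}$$
at every point $x$.

The linear case has since been carried much further. Bauschke, Wang and Yao [4, Theorem 4.7] proved that the kernel form of (1.1) characterizes paramonotonicity of maximal monotone linear relations in reflexive spaces, provided that the domain and the range of the symmetric part are closed. Recently Bauschke, Luo and Wang [3] described paramonotone operators along segments on which strict monotonicity fails. They also gave a test for strict convexity which asks for a positive definite Hessian on a subset of positive length of each segment. For nonlinear operators we know of no Jacobian test for paramonotonicity that goes beyond [8].

A maximal monotone operator has a Jacobian almost everywhere in the interior of its domain [9], so one may ask for a test with no smoothness assumption. Requiring (1.1) almost everywhere is not enough, even for polynomial operators on a strip (see Section 4). We therefore make the condition quantitative. For $\tilde M$ positive semidefinite, put
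$$\kappa(M)=\inf\{k\ge0:\ \|\hat Md\|^2\le k\langle\tilde Md,d\rangle\ \text{ for all }d\in\mathbb R^n\}\in[0,\infty].\tag{1.2}$$
Since $\ker M\subset\ker\tilde M$ for such matrices, we have
$$\kappa(M)<\infty\iff\ker\tilde M\subset\ker M\iff\operatorname{rank}M\le\operatorname{rank}\tilde M.$$
Thus (1.1) says that $\kappa_T(x)=\kappa(J_T(x))$ is finite.

Our main result, Theorem 4.3, applies to every maximal monotone operator whose domain has nonempty interior. It shows that $T$ is paramonotone if each point $x$ of the domain, outside a set containing no segment, has one of the following properties:

- $T$ is differentiable at $x$ and (1.1) holds;
- $\kappa_T^{\,n-1}$ is integrable near $x$;
- $x$ is an interior point near which $T$ is $\alpha$-Hölder and $\kappa_T^{(n-1)/(1+\alpha)}$ is integrable.

The first alternative yields Iusem's theorem. The second covers subdifferentials, for which $\kappa_T=0$ almost everywhere. In fact, with $p$ the relevant exponent, it is enough that $\{\kappa_T>\lambda\}$ have measure $o(\lambda^{-p})$ near $x$. We show that $O(\lambda^{-p})$ is not enough, and that no segment can be allowed in the exceptional set.

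In Section 2 we attach a saddle function to each segment along which strict monotonicity fails. In Section 3 we magnify $T$ transversally to such a segment, and show that the skew part of the Jacobian converges weakly to a derivative of that function. This gives a necessary and sufficient condition for paramonotonicity. Section 4 contains the main theorem and the examples, and Section 5 treats analytic operators. The idea of obtaining a critical exponent from estimates in thin tubes around a flat set is familiar from the Monge–Ampère equation; see Urbas [13] and Collins and Mooney [7].

Throughout, $n\ge2$, segments have distinct endpoints, $\|\cdot\|$ is the Euclidean or the operator norm, and $\operatorname{vol}$ is Lebesgue measure.

## 2. Flat segments

Unless otherwise stated, $T$ is maximal monotone and $\Omega=\operatorname{int}(\operatorname{dom}T)$ is nonempty. We use the following standard facts [12, Chapter 12]. The graph of $T$ is closed and its values are convex. The set $\Omega$ is convex, $\operatorname{dom}T\subset\operatorname{cl}\Omega$, and $T$ is bounded on compact subsets of $\Omega$.

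**Definition 2.1.**

(i) $T$ is *differentiable* at $x\in\operatorname{cl}\Omega$, with Jacobian $J_T(x)=M$, if there is a vector $u^0$ such that $w=u^0+M(z-x)+o(\|z-x\|)$ as $z\to x$ in $\Omega$, uniformly for $w\in T(z)$.

(ii) A segment $[a,b]$ is *flat* if $\langle u-v,a-b\rangle=0$ for some $u\in T(a)$, $v\in T(b)$.

By Mignot's theorem [9] (see also [1]), $T$ is differentiable almost everywhere in $\Omega$. The matrix $\tilde J_T(x)$ is positive semidefinite wherever it exists. Indeed, for $z,z'\in\Omega$, monotonicity at $x+\varepsilon(z-x)$ and $x+\varepsilon(z'-x)$ gives $\langle M(z-z'),z-z'\rangle\ge0$ as $\varepsilon\downarrow0$. The function $\kappa$ is lower semicontinuous, so $\kappa_T$ is measurable.

If $a,b,u,v$ are as in (ii), it is well known that
$$(1-\theta)u+\theta v\in T((1-\theta)a+\theta b)\qquad(0\le\theta\le1).\tag{2.1}$$
To see this, denote the two convex combinations by $u_\theta$ and $a_\theta$. For $w\in T(z)$,
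$$\langle u_\theta-w,a_\theta-z\rangle=(1-\theta)\langle u-w,a-z\rangle+\theta\langle v-w,b-z\rangle\ge0,$$
and maximality applies.

When studying a flat segment, we choose orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$ in which $a=(0,0)$ and $b=(\ell,0)$, $\ell>0$. We write $e_1=(1,0)$ and $w=(w_1,\bar w)$. Subtracting a constant from $T$, we may assume that $u_1=v_1=0$.

If $0<t<\ell$ and $w\in T(t,0)$, comparison with $(a,u)$ and $(b,v)$ gives $w_1=0$. Hence
$$T(t,0)=\{0\}\times K_t,$$
where $K_t$ is closed, convex and, by (2.1), nonempty. Applying (2.1) to subsegments, we get
$$(1-\theta)K_s+\theta K_t\subset K_{(1-\theta)s+\theta t}\qquad(0<s,t<\ell,\ 0\le\theta\le1).\tag{2.2}$$
Define
$$h(t,y)=\sup_{k\in K_t}\langle k,y\rangle,\qquad \Gamma=\{y:\ (\sigma,\rho y)\in\Omega\text{ for some }\sigma\in\mathbb R,\ \rho>0\},$$
and let $D=(0,\ell)\times\Gamma$. The set $\Gamma$ is a nonempty open convex cone. It equals $\mathbb R^{n-1}$ unless the segment lies in the boundary of $\Omega$.

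Let $r>0$ and $w\in T(t,ry)$. Monotonicity gives $(t-s)w_1+r\langle\bar w-k,y\rangle\ge0$ for all $k\in K_s$, that is,
$$h(s,y)\le\langle\bar w,y\rangle+(t-s)\frac{w_1}{r}\qquad(0<s<\ell).\tag{2.3}$$

**Proposition 2.2.** *For every flat segment the following hold.*

(i) *For each compact $Q\subset D$ there are $r_0,m>0$ such that, if $(t,y)\in Q$ and $0<r\le r_0$, then $(t,ry)\in\Omega$ and $\|w\|\le m$ for all $w\in T(t,ry)$.*

(ii) *On $D$, the function $h$ is finite, concave in $t$, convex in $y$, and locally Lipschitz.*

(iii) *If $h$ is independent of $t$ on $D$, then $u\in T(b)$ and $v\in T(a)$.*

**Proof.** (i) By compactness it suffices to consider $(t,y)$ near a given $(t^*,y^*)\in D$. Choose $\sigma$, $\rho>0$ and $\delta>0$ so that the closed ball of radius $2\delta$ about $(\sigma,\rho y^*)$ lies in $\Omega$. Suppose that $\rho\|y-y^*\|\le\delta$, and put
$$x=(t,ry),\qquad z=(\sigma,\rho y),\qquad\mu=\frac r\rho,\qquad q=\Big(\frac{t-\mu\sigma}{1-\mu},0\Big).$$
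For $t$ near $t^*$ and $r$ small, $q\in[a,b]$ and $x=(1-\mu)q+\mu z\in\Omega$.

By (2.1) there is $u_q\in T(q)\cap[u,v]$. Let $w\in T(x)$. Since $z-x$ is a positive multiple of $x-q$, we have $\langle w,z-x\rangle\ge\langle u_q,z-x\rangle$. For $\|\xi\|\le\delta$ and $w_\xi\in T(z+\xi)$, monotonicity now yields
$$\langle w,\xi\rangle\le\langle w_\xi,z+\xi-x\rangle-\langle u_q,z-x\rangle .$$
The right-hand side is uniformly bounded, and hence so is $w$.

(ii) Finiteness follows from (i) and (2.3), and concavity from (2.2). Support functions are convex. A finite concave-convex function on a product of open convex sets is locally Lipschitz [10, Theorem 35.1].

(iii) If $y\notin\operatorname{cl}\Gamma$, choose $\nu$ with $\langle\nu,y\rangle>0$ and $\langle\nu,\cdot\rangle\le0$ on $\operatorname{cl}\Gamma$. Since $\operatorname{dom}T\subset\mathbb R\times\operatorname{cl}\Gamma$, maximality gives $K_t+\mathbb R_+\nu\subset K_t$. So $h(t,y)=\infty$ for all $t$. On the boundary of $\Gamma$, the closed convex function $h(t,\cdot)$ is determined by limits along segments coming from $\Gamma$ [10, Corollary 7.5.1].

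Thus all the sets $K_t$ have the same support function, and they equal one set $K$. By (2.1) and closedness, $u,v\in\{0\}\times K$. Since the graph of $T$ is closed, $\{0\}\times K\subset T(a)\cap T(b)$. □

## 3. The Jacobian near a flat segment

We first need a bound for the skew part of the Jacobian. It comes from the change of variables formula for the map $I+F$, a device used systematically by Alberti and Ambrosio [1]. We claim no novelty for this auxiliary estimate, and include a proof.

**Proposition 3.1.** *Let $G\subset\mathbb R^n$ be bounded and open. Let $F\colon G\to\mathbb R^n$ be monotone and differentiable almost everywhere, with $\|F\|\le m$. Then*
$$\int_G\|\hat J_F\|^2\le\operatorname{vol}(G+mB),$$
*where $B$ is the closed unit ball. Moreover, $\hat J_F$ is the skew part of the distributional derivative of $F$.*

**Proof.** If $\tilde M$ is positive semidefinite, then
$$\det(I+M)\ge\det(I+\hat M)\ge1+\|\hat M\|^2.\tag{3.1}$$
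For the first inequality, let $N(\tau)=I+\hat M+\tau\tilde M$ with $0\le\tau\le1$. This matrix and its inverse have positive definite symmetric parts, so
$$\frac{d}{d\tau}\log\det N(\tau)=\operatorname{tr}(N(\tau)^{-1}\tilde M)\ge0.$$
For the second, $\det(I+\hat M)=\prod_j(1+\beta_j^2)$, where $\pm i\beta_j$ are the nonzero eigenvalues of $\hat M$.

Let $G'$ be open with closure in $G$. For small $\varepsilon$, the standard mollification $F_\varepsilon$ is smooth, monotone and bounded by $m$ on $G'$. The map $I+F_\varepsilon$ is injective there, so (3.1) gives
$$\int_{G'}\|\hat J_{F_\varepsilon}\|^2\le\int_{G'}\det(I+J_{F_\varepsilon})\le\operatorname{vol}(G+mB).$$
We have $J_{F_\varepsilon}\to J_F$ wherever $F$ is differentiable, and Fatou's lemma proves the estimate. Being bounded in $L^2(G')$ and convergent almost everywhere, $\hat J_{F_\varepsilon}$ converges weakly to $\hat J_F$. It also converges in distributions to the skew part of the derivative of $F$. □

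Fix a flat segment. For almost every $(t,y)$ with $(t,ry)\in\Omega$, define
$$g_r(t,y)=\langle\hat J_T(t,ry)e_1,(0,y)\rangle,\qquad s_r(t,y)=\langle\tilde J_T(t,ry)e_1,e_1\rangle.$$
Fix also a selection $F$ of $T$ on $\Omega$, and put
$$F^r(t,y)=\big(r^{-1}F_1(t,ry),\ \bar F(t,ry)\big).$$

**Proposition 3.2.** *Let $Q\subset D$ be compact. For small $r$, the maps $F^r$ are uniformly bounded on $Q$ and the functions $g_r$ are bounded in $L^2(Q)$. As $r\downarrow0$,*
$$F_1(t,ry)\to0,\qquad\langle\bar F(t,ry),y\rangle\to h(t,y)\qquad\text{for every }(t,y)\in D,\tag{3.2}$$
*and $g_r\to\partial_th$ weakly in $L^2(Q)$.*

**Proof.** Take an open set $G\supset Q$ with compact closure in $D$. By Proposition 2.2(i), for small $r$ the map $F^r$ is defined on $G$ and its last $n-1$ components are uniformly bounded. Inequality (2.3) with $s=t\pm\delta$, for a fixed small $\delta$, bounds the first component from both sides. Also, $F^r$ is monotone, because
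$$\langle F^r(t,y)-F^r(s,z),(t-s,y-z)\rangle=r^{-1}\langle F(t,ry)-F(s,rz),(t-s,ry-rz)\rangle .$$

Fix $(t,y)\in D$, and let $(\tau,k)$ be a cluster point of $F^r(t,y)$ as $r\downarrow0$. Closedness of the graph gives $k\in K_t$, and (2.3) gives
$$h(s,y)\le\langle k,y\rangle+(t-s)\tau\qquad(0<s<\ell).$$
Taking $s=t$, we find $\langle k,y\rangle=h(t,y)$. This and the boundedness of $F^r(t,y)$ prove (3.2). It also follows that $k$ is a subgradient of $h(t,\cdot)$ at $y$, and that $-\tau$ is a supergradient of $h(\cdot,y)$ at $t$. Consequently
$$F^r\to(-\partial_th,\nabla_yh)\tag{3.3}$$
wherever $h$ is differentiable. By dominated convergence, (3.3) holds in $L^1(G)$.

Write $\hat J_T(t,ry)e_1=(0,\omega_r(t,y))$. The chain rule shows that, almost everywhere,
$$\omega_r=\tfrac12\big(\partial_t\bar F^r-\nabla_yF^r_1\big).$$
By Proposition 3.1 applied to $F^r$, the functions $\omega_r$ are bounded in $L^2(G)$, and this identity also holds in distributions. From (3.3) we get $\omega_r\to\partial_t\nabla_yh$ in distributions. Since $h$ is positively homogeneous in $y$,
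$$g_r=\langle\omega_r,y\rangle\to\partial_t\langle\nabla_yh,y\rangle=\partial_th$$
in distributions. The $L^2$ bound turns this into weak convergence. □

This gives an exact criterion.

**Theorem 3.3.** *A maximal monotone operator whose domain has nonempty interior is paramonotone if and only if, for each flat segment, $g_r\to0$ weakly in $L^2(Q)$ for all compact $Q\subset D$.*

**Proof.** By Proposition 3.2, the condition means that $h$ is independent of $t$ on $D$ for each flat segment. It is sufficient by Proposition 2.2(iii). Conversely, if $T$ is paramonotone, the definition applied to $(0,k)\in T(s,0)$ and $(0,k')\in T(t,0)$ gives $K_s=K_t$ (compare [3, Lemma 6.3]). □

Next we measure how fast the symmetric part degenerates near the segment.

**Proposition 3.4.** *Let $x=(t_0,0)$, $0<t_0<\ell$, be a point of a flat segment. Suppose that either $\alpha=0$, or $0<\alpha\le1$, $x\in\Omega$ and $T$ is single-valued and $\alpha$-Hölder near $x$. Then, for every sufficiently short compact interval $\Delta$ centered at $t_0$ and every closed ball $Y\subset\Gamma$,*
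$$\int_{\Delta\times Y}s_r=O(r^{1+\alpha})\qquad(r\downarrow0).$$

**Proof.** Let $\Delta=[t_-,t_+]$. The function $t\mapsto F_1(t,ry)$ is nondecreasing. For almost every $y$, its derivative equals $s_r(t,y)$ for almost every $t$, so that
$$\int_\Delta s_r(t,y)\,dt\le F_1(t_+,ry)-F_1(t_-,ry).\tag{3.4}$$
By Proposition 3.2 the right-hand side is $O(r)$, uniformly on $Y$. This settles the case $\alpha=0$.

Let $\alpha>0$. Choose $\delta>0$ so that $[t_0-2\delta,t_0+2\delta]\subset(0,\ell)$ and $T$ is $\alpha$-Hölder on a neighborhood of the corresponding subsegment. On this interval $K_t=\{k(t)\}$. By (2.2), $k$ is affine; call its derivative $e$. For $|t-t_0|\le\delta$ and $s=t\pm\delta$, inequality (2.3) becomes
$$\pm\delta\big(r^{-1}F_1(t,ry)+\langle e,y\rangle\big)\le\langle\bar F(t,ry)-k(t),y\rangle=O(r^\alpha).$$
Thus $F_1(t,ry)=-r\langle e,y\rangle+O(r^{1+\alpha})$, uniformly for such $t$ and for $y\in Y$. The first term cancels in (3.4), and the result follows. □

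## 4. Sufficient conditions for paramonotonicity

Given $p>0$ and an open set $U$, consider the condition
$$\liminf_{\lambda\to\infty}\ \lambda^p\operatorname{vol}\{z\in U\cap\Omega:\ \kappa_T(z)>\lambda\}=0.\tag{4.1}$$
It holds if $\kappa_T^p$ is integrable on $U\cap\Omega$, since the quantity under the limit is at most the integral of $\kappa_T^p$ over the set in braces.

**Definition 4.1.** A point $x\in\operatorname{cl}\Omega$ is *regular* if at least one of the following holds.

(R1) $T$ is differentiable at $x$ and $\operatorname{rank}J_T(x)\le\operatorname{rank}\tilde J_T(x)$.

(R2) Condition (4.1) holds with $p=n-1$ for some open neighborhood $U$ of $x$.

(R3) $T$ is single-valued and $\alpha$-Hölder on an open neighborhood $U\subset\Omega$ of $x$, for some $\alpha\in(0,1]$, and (4.1) holds with $p=(n-1)/(1+\alpha)$.

These conditions involve only the restriction of $T$ to $\Omega$.

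**Proposition 4.2.** *If the function $h$ of a flat segment $[a,b]$ is not independent of $t$ on $D$, then $[a,b]$ contains a segment with no regular point.*

**Proof.** There are $y_0\in\Gamma$ and $0<t_1<t_2<\ell$ with $h(t_1,y_0)\ne h(t_2,y_0)$. Exchanging $a$ and $b$ replaces $h(t,y)$ by $h(\ell-t,y)$, so we may assume that $h(t_1,y_0)<h(t_2,y_0)$. By continuity there are $c>0$ and a closed ball $Y\subset\Gamma$ about $y_0$ on which $h(t_2,y)-h(t_1,y)\ge c(t_2-t_1)$. Concavity gives
$$h(t,y)-h(s,y)\ge c(t-s)\qquad(0<s<t\le t_1,\ y\in Y).\tag{4.2}$$
We show that no point $x=(t_0,0)$ with $0<t_0<t_1$ is regular.

Suppose that $T$ is differentiable at $x$, with $u^0$ and $M$ as in Definition 2.1. Insert $z=(t,ry_0)$ in that definition and let $r\downarrow0$. By (3.2), as $t\to t_0$,
$$0=u^0_1+(t-t_0)\langle Me_1,e_1\rangle+o(|t-t_0|),$$
$$h(t,y_0)=\langle u^0+(t-t_0)Me_1,(0,y_0)\rangle+o(|t-t_0|).$$
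The first relation gives $\langle\tilde Me_1,e_1\rangle=0$, and hence $\tilde Me_1=0$. The second, together with (4.2), gives $\langle Me_1,(0,y_0)\rangle\ge c$. So $\ker\tilde M\not\subset\ker M$, and (R1) fails.

We treat (R2) and (R3) together. Let $U$ be any open neighborhood of $x$, and let $\alpha$ satisfy the hypothesis of Proposition 3.4. The value $\alpha=0$ corresponds to (R2). Choose $\Delta\subset(0,t_1)$ as in that proposition, with $\Delta\times\{0\}\subset U$, and put $Q=\Delta\times Y$. Below, $r$ is any sufficiently small positive number, and $c_1,c_2,c_3,\eta$ are positive constants independent of $r$.

By (4.2), $\partial_th\ge c$ almost everywhere in $Q$. Proposition 3.2 therefore gives
$$\int_Qg_r\ge\frac c2\operatorname{vol}Q,\qquad\|g_r\|_{L^2(Q)}\le c_1.$$
Let $E_r=\{(t,y)\in Q:g_r(t,y)\ge c/4\}$. By the Cauchy–Schwarz inequality,
$$\frac c4\operatorname{vol}Q\le\int_{E_r}g_r\le c_1(\operatorname{vol}E_r)^{1/2},$$
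so $\operatorname{vol}E_r\ge2\eta$ for some $\eta>0$.

By Proposition 3.4 and Chebyshev's inequality, $s_r\le c_2r^{1+\alpha}$ on $Q$ outside a set of measure at most $\eta$. Hence, on a subset of $Q$ of measure at least $\eta$, we have both
$$\|\hat J_T(t,ry)e_1\|\ge\frac{c}{4\max_{Y}\|y\|}\qquad\text{and}\qquad\langle\tilde J_T(t,ry)e_1,e_1\rangle\le c_2r^{1+\alpha}.$$
By (1.2), $\kappa_T(t,ry)>c_3r^{-1-\alpha}$ on this subset. The map $(t,y)\mapsto(t,ry)$ sends $Q$ into $U\cap\Omega$ and multiplies volumes by $r^{n-1}$. Therefore
$$\operatorname{vol}\{z\in U\cap\Omega:\ \kappa_T(z)>c_3r^{-1-\alpha}\}\ge\eta\,r^{n-1}.$$
Every large $\lambda$ has the form $c_3r^{-1-\alpha}$ with $r$ small. So, for $p=(n-1)/(1+\alpha)$, the lower limit in (4.1) is at least $\eta c_3^p>0$. Thus (R2) and (R3) fail. □

**Theorem 4.3.** *Let $T$ be a maximal monotone operator in $\mathbb R^n$ whose domain has nonempty interior $\Omega$. If the set of nonregular points of $\operatorname{dom}T$ contains no segment, then $T$ is paramonotone. In particular, $T$ is paramonotone if $\kappa_T^{\,n-1}$ is integrable on bounded measurable subsets of $\Omega$.*

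**Proof.** Let $u\in T(a)$, $v\in T(b)$ and $\langle u-v,a-b\rangle=0$. There is nothing to prove if $a=b$. Otherwise $[a,b]$ is flat, and it lies in $\operatorname{dom}T$ by (2.1). By Proposition 4.2 its function $h$ is independent of $t$ on $D$, and Proposition 2.2(iii) applies. Under the last hypothesis, every point satisfies (R2). □

In the setting of [8], the operator is given on a convex set $C$ which need not be open or closed. Regular points are then defined with $\Omega=\operatorname{int}C$.

**Corollary 4.4.** *Let $C$ be convex with nonempty interior, and let $F\colon C\to\mathbb R^n$ be continuous and monotone. If the set of nonregular points of $C$ contains no segment, then $F$ is paramonotone in $C$. This is so in each of the following cases.*

(i) *Outside a set containing no segment, $F$ is differentiable and satisfies (1.1).*

(ii) *$C$ is open, $F$ is locally $\alpha$-Hölder with $0<\alpha\le1$, and $\kappa_F^{(n-1)/(1+\alpha)}$ is locally integrable in $C$.*

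**Proof.** By the Debrunner–Flor theorem, $F$ has a maximal monotone extension $T$ with domain in $\operatorname{cl}C$ [2, Section 21.2]. Then $\Omega=\operatorname{int}C$. If $z\in\Omega$ and $w\in T(z)$, then $\langle F(z+\varepsilon d)-w,d\rangle\ge0$ for every $d$ and small $\varepsilon>0$. Continuity gives $w=F(z)$. So $T$ and $F$ have the same regular points.

Suppose that $\langle F(a)-F(b),a-b\rangle=0$ with $a\ne b$ in $C$, and use the coordinates of Section 2. By (3.2), $h(t,y)=\langle\bar F(t,0),y\rangle$ on $D$. By Proposition 4.2 this is independent of $t$. Since $\Gamma$ is open and $F_1(t,0)=0$, the map $F$ is constant on the open segment. Continuity gives $F(a)=F(b)$. □

Proposition 4.2 of [8] is case (i) with $F$ of class $\mathcal C^1$ and an empty exceptional set. The integral conditions give more even for $\mathcal C^1$ operators. For instance,
$$F(x_1,x_2)=\big(|x_1|^{1/2}x_1-x_2,\ |x_2|^{1/2}x_2+x_1\big)$$
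violates (1.1) on both axes, but $\kappa_F=\frac23\max_i|x_i|^{-1/2}$ is locally integrable.

We now show that the hypotheses are sharp, beginning with the exponents.

**Proposition 4.5.** *Let $n\ge2$, $0\le\alpha\le1$ and $p=(n-1)/(1+\alpha)$. There is a maximal monotone operator $T_\alpha$ with $\Omega=(-1,1)\times\mathbb R^{n-1}$ which is not paramonotone in $\Omega$, although*
$$\operatorname{vol}\{z\in U\cap\Omega:\ \kappa_{T_\alpha}(z)>\lambda\}=O(\lambda^{-p})$$
*for every bounded open $U$. In particular, $\kappa_{T_\alpha}^{\,q}$ is integrable on $U\cap\Omega$ for all $0<q<p$. The operator is locally $\alpha$-Hölder in $\Omega$ if $\alpha>0$, and polynomial in $\Omega$ if $\alpha=1$.*

**Proof.** Fix a unit vector $e\in\mathbb R^{n-1}$. The function
$$H(t,y)=(2-t^2)\|y\|^{1+\alpha}+\|y\|^2+t\langle e,y\rangle$$
is continuous and concave-convex on $[-1,1]\times\mathbb R^{n-1}$. Its associated operator, defined for $|t|\le1$ by
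$$T_\alpha(t,y)=\big(-\partial_tH(t,y)+N_{[-1,1]}(t)\big)\times\partial_yH(t,y),$$
is maximal monotone [10, Corollary 37.5.2]. Here $N$ denotes the normal cone. The stated regularity is clear from the formula for $H$.

For $|t|<1$ we have $T_\alpha(t,0)=\{0\}\times K_t$. If $\alpha>0$, then $K_t=\{te\}$. If $\alpha=0$, then $K_t$ is the closed ball of radius $2-t^2$ about $te$. In both cases $K_t$ depends on $t$, so $T_\alpha$ is not paramonotone in $\Omega$.

At points of $\Omega$ with $y\ne0$,
$$\tilde J_{T_\alpha}=\begin{bmatrix}2\|y\|^{1+\alpha}&0\\0&\nabla^2_{yy}H\end{bmatrix},$$
and the eigenvalues of $\nabla^2_{yy}H$ are at least $2$. Moreover,
$$\|\hat J_{T_\alpha}\|=\|\nabla_y\partial_tH\|\le1+4\|y\|^\alpha.$$
Hence $\kappa_{T_\alpha}=O(\|y\|^{-1-\alpha})$ on bounded sets, which gives the estimate. □

The restriction to interior points in (R3) is also needed. On $C=[-1,1]\times\mathbb R_+^{n-1}$ consider the polynomial operator
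$$F(t,y)=\big(2t\langle\mathbf 1,y\rangle,\ (2-t^2)\mathbf 1+2y\big),\qquad\mathbf 1=(1,\dots,1).$$
Here $\tilde J_F=\operatorname{diag}(2\langle\mathbf 1,y\rangle,2I)$ and $\langle\mathbf 1,y\rangle\ge\|y\|$. So $F$ is monotone, and $\kappa_F=O(\|y\|^{-1})$ on bounded sets. Every power $\kappa_F^q$ with $0<q<n-1$ is therefore integrable on such sets. Nevertheless $F(t,0)=(0,(2-t^2)\mathbf 1)$, so $F$ is not paramonotone in $C$.

Finally, no segment can be admitted as an exceptional set.

**Proposition 4.6.** *For every segment $[a,b]\subset\mathbb R^n$ there is a monotone operator of class $\mathcal C^1$ on $\mathbb R^n$ which satisfies (1.1) outside $[a,b]$ and is not paramonotone.*

**Proof.** Let $\gamma(z)=\|z-a\|+\|z-b\|-\|a-b\|$. This convex function is nonnegative and vanishes exactly on $[a,b]$. The convex function $f=\gamma^3$ is smooth away from $a$ and $b$, where
$$\nabla^2f=3\gamma^2\nabla^2\gamma+6\gamma\,\nabla\gamma\,\nabla\gamma^{\top}.$$
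Near $a$ we have $\nabla f=O(\|z-a\|^2)$ and $\nabla^2f=O(\|z-a\|)$, and similarly near $b$. Hence $f\in\mathcal C^2(\mathbb R^n)$.

Off the line through $a$ and $b$, the matrix $\nabla^2\gamma$ is positive definite. On that line and outside $[a,b]$, its kernel is spanned by $b-a$, and $\nabla\gamma$ is a nonzero multiple of $b-a$. So $\nabla^2f$ is positive definite outside $[a,b]$.

Choose a skew matrix $R$ with $R(b-a)\ne0$, and let $F(z)=\nabla f(z)+Rz$. Then $\tilde J_F=\nabla^2f$, while $F(b)-F(a)=R(b-a)$ is nonzero and orthogonal to $b-a$. □

Together with Corollary 4.4(i), this shows that a set can be exempted from the rank condition in Iusem's theorem on $\mathbb R^n$ if and only if it contains no segment.

## 5. The case of analytic operators

An analytic convex function on $\mathbb R^n$ which is affine on a segment is affine on the whole line through it. This is the property that Rockafellar [11] calls faithful convexity. The corresponding fact for monotone operators gives a purely pointwise characterization of paramonotonicity.

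**Proposition 5.1.** *Let $F\colon\mathbb R^n\to\mathbb R^n$ be real analytic and monotone, let $L=\bigcap_z\ker\tilde J_F(z)$, and let $x_0$ be any point. Then $F$ is paramonotone if and only if $L\subset\ker J_F(x_0)$. In particular, $F$ is paramonotone if (1.1) holds at a single point.*

**Proof.** If $d\in L$, integration gives $\langle F(x_0+sd)-F(x_0),d\rangle=0$ for all $s$. If $F$ is paramonotone, it is therefore constant on this line, and $J_F(x_0)d=0$.

Conversely, suppose that $L\subset\ker J_F(x_0)$. Let $d=b-a$ and $e=F(b)-F(a)$ satisfy $\langle e,d\rangle=0$. Being continuous, $F$ is maximal monotone. So (2.1) gives $F(a+sd)=F(a)+se$ for $s\in[0,1]$, and by analyticity for all real $s$. For each $z$, the function
$$s\mapsto\langle F(z)-F(a)-se,\ z-a-sd\rangle$$
is affine and nonnegative on $\mathbb R$, hence constant. Thus $\langle F(z)-F(a),d\rangle+\langle e,z-a\rangle=0$ for all $z$.

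Differentiating, we get $J_F(z)^\top d=-e$. It follows that $\langle\tilde J_F(z)d,d\rangle=0$, so that $\tilde J_F(z)d=0$ and $J_F(z)d=e$ for all $z$. Therefore $d\in L$ and $e=J_F(x_0)d=0$.

The last assertion holds because (1.1) at $x_0$ gives $L\subset\ker\tilde J_F(x_0)\subset\ker J_F(x_0)$. □

The operator $T_1$ of Proposition 4.5 is polynomial in an open strip and satisfies (1.1) off one segment. So the whole space cannot be replaced here by an arbitrary open convex set.

## 6. Final remarks

The conditions of Theorem 4.3 are sharp in the senses described above, but they are not necessary. In fact, no condition on the almost everywhere Jacobian alone can characterize paramonotonicity. Let $R$ be the rotation of $\mathbb R^2$ by a right angle, and let $\varphi\colon\mathbb R\to\mathbb R$ be continuous and strictly increasing, with $\varphi'=0$ almost everywhere. The operator $x\mapsto Rx+(\varphi(x_1),\varphi(x_2))$ is strictly monotone. Almost everywhere it has the same Jacobian as $R$, which is not paramonotone. This is why the exact criterion of Theorem 3.3 also refers to the flat segments of $T$.

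Our arguments also extend the test for strict monotonicity in [8, Proposition 4.4]. In Definition 4.1, replace the rank condition by positive definiteness of $\tilde J_T(x)$, and replace $\kappa_T$ by the reciprocal of the least eigenvalue of $\tilde J_T$. Then no point in the relative interior of a flat segment is regular. Indeed, the proof of Proposition 4.2 gives $\tilde Me_1=0$ without using (4.2), which excludes the new (R1). Proposition 3.4 gives $s_r=O(r^{1+\alpha})$ on at least half of $Q$, which excludes the new (R2) and (R3). With this notion of regularity, the first assertion of Theorem 4.3 therefore holds with "strictly monotone" in place of "paramonotone".
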